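# Periods of Route Oscillation in TCP/IP Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—TCP/IP can be modeled as a feedback loop in which congestion control equilibrates between synchronous route updates, and the cost of a link is a weighted sum of its congestion price and its fixed delay. We ask when the oscillations of this loop must have period two. Suppose that the sources share a destination and a smooth, strictly concave utility function whose derivative tends to zero, and that only the last link of a path can be congested. We show that the period is at most two on all such networks if and only if the utility is logarithmic or one of the two weights is zero. In every other case the period can be exponential in the number of sources, global stability of a utility-maximizing equilibrium is PSPACE-hard to decide, and, with a continuum of sources, three congested links suffice for chaos. On general networks with two congestible links per path, exponential periods and hardness occur for logarithmic utility and for pure dynamic routing as well.**

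***Index Terms*—Computational complexity, congestion control, proportional fairness, routing stability.**

## I. Introduction

A congestion control protocol can be described by the utility function that its equilibrium maximizes [10], [11], [15]. Wang, Li, Low and Doyle [19] added routing to this description. In their model TCP-AQM produces a price $p_l$ on each link, and IP then moves every source to a shortest path for the costs $ap_l+b\tau_l$, where $\tau_l$ is a fixed delay. They characterized the equilibria of pure dynamic routing ($b=0$) and analyzed stability on a ring. They left open the stability of general networks with $b>0$.

Every oscillation established in [19] alternates between two routings. This is the familiar picture of route flapping: traffic leaves a congested link, congests another, and comes back. The ring has only two bottlenecks, however, so it cannot show whether the picture is due to the topology or to the protocols. In this paper we ask *for which TCP algorithms and link costs route oscillation must have period two.* The answer matters for stability analysis, since it determines whether excluding two-cycles is enough to prove convergence.

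### A. Summary

We keep the common destination and the common utility function of the ring, with mild smoothness assumptions on the utility. We also keep its property that only links into the destination are congested, but we allow any number of these links. We call the result a gateway network (Section II).

On gateway networks the period is at most two if the utility is logarithmic, or if routing is purely static or purely dynamic. These are the only such cases (Section III). For every other utility and all $a,b>0$, congestion can travel through the network as a one-way pulse, and pulses can be amplified and made to compute. Periods can then be exponential in the number of sources, and it is PSPACE-hard to decide whether a utility-maximizing equilibrium is globally stable. This holds even with equal capacities and two paths per source. Thus the static cost, which stabilizes the ring, is what makes long oscillations possible on gateway networks. Proportional fairness is the only TCP objective in our class that rules them out.

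The distinction persists with a continuum of sources (Section IV). With two gateways, or with logarithmic utility, all limit points have period at most two. With three gateways, any other utility and $a,b>0$, three route updates can reproduce any Lipschitz map of an interval into itself.

Finally, the exceptions for logarithmic utility and pure dynamic routing depend on each path having one bottleneck. If a path may have two, and cross traffic is allowed, then exponential periods and hardness occur whenever $a>0$ (Section V).

### B. Related Work

Oscillation of shortest-path routing on rings was studied in [1], [12], and with TCP prices in [19]. Later work on the model of [19] considers other timescales [9], equilibria for delay-sensitive utilities [17], and the size of the duality gap [20]. Oscillation under end-host path selection is studied in [18]. We know of no earlier classification of the periods of this model, or of the complexity of its stability. The NP-hardness theorem of [19] concerns the optimization problem rather than the iteration.

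Period-two theorems for systems with symmetric interactions are due to Goles and Olivos [8] and to Poljak and Sůra [16]. Our positive results apply the energy method developed for such systems in [6] and, for continuous states, in [13]. Our main contribution is the converse: any curvature in the price of a link, as a function of the number of its sources, gives the full range of behavior described above.

Convergence is known to be PSPACE-hard for BGP [5], [2] and for several other best-response systems [4]. Those reductions encode a computation in local policies or preferences. Here all sources run one prescribed TCP and minimize one additive metric. Symmetric majority networks become PSPACE-hard under block-sequential schedules [7], whereas our updates are simultaneous. Chaos is known in routing games under multiplicative-weights learning [3], whose state accumulates past costs, whereas minimum-cost routing uses only current costs. Logic by inhibition goes back to [14], and the reset counter in our reduction is a standard device.

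## II. Model

We call time steps *rounds*, and reserve *period* for the length of a cycle. Sources are indexed by $i$ and links by $k,l$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the utility function and on $a,b$, but not on the network.

### A. Network

A network has directed links with capacities $c_l>0$ and fixed delays $\tau_l>0$. Each of its $N$ sources uses a single path in each round.

In a *gateway network* all sources have the same destination, which is entered by $L$ links called *gateways*. A path of source $i$ consists of a private access link followed by a gateway $l$, and has total delay $\tau_{il}$. Access links have too much capacity to be saturated. The network is *uniform* if all gateways have the same capacity. The ring of [19], on which only the two links into the destination carry a price, behaves as a uniform gateway network with $L=2$.

### B. TCP-AQM/IP

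Throughout, all sources have the same utility function $U$. We assume that $U$ is three times continuously differentiable on $(0,\infty)$, with
$$U'>0,\qquad U''<0,\qquad \lim_{x\to\infty}U'(x)=0 .$$
This includes the $\alpha$-fair utilities, $U'(x)=x^{-\alpha}$ with $\alpha>0$ [15]. The case $\alpha=1$ models Vegas, and $\alpha=2$ is a common approximation of Reno [11]. We call $U$ *logarithmic* if $U(x)=\beta\log x$ up to an additive constant.

Given the routing $R(t)$, the rates maximize $\sum_iU(x_i)$ under the capacity constraints, and the prices $p_l(t)$ are the Lagrange multipliers. The prices are unique in all networks used below. In round $t+1$ every source takes a path of minimum total cost, where link $l$ costs
$$ap_l(t)+b\tau_l,\qquad a,b\ge0. \tag{1}$$
Each source breaks ties by a fixed ranking of its paths.

In a gateway network, the $n_l(t)$ sources on gateway $l$ share it equally. Hence
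$$p_l(t)=\phi\big(n_l(t)/c_l\big),\qquad \phi(z):=U'(1/z),\quad \phi(0):=0. \tag{2}$$
The function $\phi$ is continuous, with $\phi'>0$ on $(0,\infty)$. Its second derivative vanishes identically if and only if $U$ is logarithmic.

Every trajectory $R(0),R(1),\dots$ enters a cycle, whose length is the *period* of the trajectory. An *equilibrium* is a cycle of length one. For fixed $U,a,b$ we consider two decision problems, in which the sources are listed individually and the capacities and delays are rational.

- CONVERGENCE: given a network and $R(0)$, does the trajectory reach an equilibrium?
- STABILITY: given a network and an equilibrium, does every trajectory reach it?

## III. Period of TCP/IP

In this section we determine which choices of $U$, $a$ and $b$ keep the period at most two on all gateway networks.

### A. Gateway Networks: Main Results

**Theorem 1:** Suppose that $U$ is logarithmic or $ab=0$. Then every trajectory of every gateway network has period one or two. If the network is uniform, then $R(t+2)=R(t)$ for all $t\ge 7LN^2$.

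Outside these cases, three sources can already do something new.

*Example 1: A Traveling Pulse:* Let $U(x)=-1/x$ and $a=b=1$. Take three gateways of unit capacity, so that $p_l=n_l^2$. Source $i\in\{1,2,3\}$ can use gateway $i$ or, with two more units of delay, gateway $i+1$ (mod 3).

Suppose that only source 1 is on its longer path. The prices are $(0,4,1)$, so source 1 returns. Source 2 compares $4$ with $1+2$ and leaves, while source 3 compares $1$ with $0+2$ and stays. The configuration has rotated by one place, so the period is three.

With $U(x)=\log x$ the prices would be $(0,2,1)$. Sources 2 and 3 would then see the same price advantage, and the disturbance would have no preferred direction. □

**Theorem 2:** Suppose that $U$ is not logarithmic and $a,b>0$. Consider uniform gateway networks that have at most two paths per source and have an equilibrium maximizing aggregate utility over rates and routes.

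1) For every $L\ge3$, one such network with $L$ gateways has a trajectory of period $L$.
2) There are such networks, with $N\to\infty$, that have trajectories of period $2^{\Omega(N)}$.
3) CONVERGENCE and STABILITY are PSPACE-hard on such networks.

These networks have at most $2^N$ routings, so the second claim is optimal up to the constant in the exponent.

**Corollary 3:** Let $U$ be $\alpha$-fair, let $\alpha,a,b$ be rational, and consider uniform gateway networks. If $\alpha=1$ or $ab=0$, then CONVERGENCE is in P and STABILITY is in coNP. Otherwise both are PSPACE-complete.

### B. Gateway Networks: Proofs

We prove Theorem 1 with an energy function. For Theorem 2 we generalize Example 1, amplify its pulse, and build circuits from the amplifiers.

*Proof of Theorem 1:* If $a=0$, the routing is constant from round 1 on. If $b=0$, then by (2) the choices depend only on the order of the numbers $n_l/c_l$, so the iteration is the same for every $U$. We may therefore assume that $a>0$ and $U(x)=\beta\log x$. The cost of gateway $l$ to source $i$ is then
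$$C_i(l,t)=\kappa_ln_l(t)+\sigma_{il},\qquad \kappa_l=a\beta/c_l,\quad \sigma_{il}=b\tau_{il}.$$
Add to $\sigma_{il}$ a small positive multiple of the rank of $l$ in the tie-breaking order of $i$. There are finitely many load vectors, so this preserves all choices and removes all ties.

Let $l_i(t)$ be the gateway of source $i$ in round $t$, and define
$$E(t)=\sum_l\kappa_ln_l(t)n_l(t+1)+\sum_i\big(\sigma_{i,l_i(t)}+\sigma_{i,l_i(t+1)}\big).$$
Then
$$E(t)-E(t-1)=\sum_i\big[C_i(l_i(t+1),t)-C_i(l_i(t-1),t)\big]. \tag{3}$$
Since $l_i(t+1)$ is the unique minimizer of $C_i(\cdot,t)$, the sum is negative unless $R(t+1)=R(t-1)$. As $E$ takes finitely many values, this equality eventually holds, and it then holds forever.

In a uniform network, rescale so that $\kappa_l=1$, and shift so that $\min_l\sigma_{il}=0$ for each $i$. Lower every $\sigma_{il}>N+1$ to $N+1$; such a gateway is never chosen. Then replace the fractional parts of the $\sigma_{il}$ of each source by distinct multiples of $1/L$ in $[0,1)$, ordered by the old fractional part and then by rank. Loads are integers, so no choice changes. Now $0\le E\le N^2+2N(N+2)\le7N^2$, and each decrease is at least $1/L$. This gives the bound. □

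*Proof of Theorem 2:* The proof has five steps.

*Step 1: Bundles.* Pick a rational $z>0$ with $\phi''(z)\ne0$. Let $s=\pm1$ be the sign of $\phi''(z)$, and put
$$\Psi(h)=s\big(\phi(z+sh)-\phi(z)\big),\qquad |h|<z. \tag{4}$$
Then $\Psi(0)=0$, $\Psi'>0$, and $\Psi''>0$ on some interval $[-h_0,h_0]$ with $0<h_0<z/2$. Hence $\Psi(h)+\Psi(-h)$ is positive and increasing on $(0,h_0]$. For a large integer $n_0$, set $c=n_0/z$ and $\psi(d)=\Psi(d/c)$.

Take a loopless directed graph whose arcs have positive integer weights $w_e$ and thresholds $\theta_e>0$. Assume that the total weight entering a vertex and the total weight leaving it are each at most $h_0c$. Build a network as follows.

- Each vertex becomes a gateway of capacity $c$.
- Each arc $e=(k,l)$ becomes a *bundle* of $w_e$ identical sources that can use $k$ and $l$. Its *home* is $k$ if $s=1$ and $l$ if $s=-1$. The delay of its other path is larger by $a\theta_e/b$.
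- Single-path sources are added so that each gateway carries $n_0$ sources when all bundles are at home.

Call the routing with all bundles at home *rest*. Its gateway prices are equal, so it is an equilibrium. It divides the total gateway capacity equally among all sources, so by concavity it maximizes aggregate utility.

From round 1 on, the sources of a bundle move together. Say that an arc *fires* when its bundle is away from home, and is *silent* otherwise. Let $d_k$ be the weight of the firing arcs entering $k$ minus the weight of those leaving $k$. Then $n_k=n_0+sd_k$ and $p_k=\phi(z)+s\psi(d_k)$. Define the *drive* of $e=(k,l)$ by
$$\Delta_e=\psi(d_k)-\psi(d_l).$$
For either sign $s$, the home path of $e$ costs $a(\Delta_e-\theta_e)$ more than its other path. Thus $e$ fires in the next round if $\Delta_e>\theta_e$, and is silent if $\Delta_e<\theta_e$.

For claim 1, take a directed cycle of $L\ge3$ arcs of weight one, with thresholds strictly between $-\psi(-1)$ and $\psi(1)$. If exactly one arc fires, its successor has drive $\psi(1)$, its predecessor has drive $-\psi(-1)$, and all other drives are nonpositive. So only the successor fires next, and the period is $L$.

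*Step 2: Gain.* Let $W=\lfloor h_0c/5\rfloor$. On the integers of $[-5W,5W]$ the function $\psi$ is strictly increasing, with $\psi(0)=0$. By convexity,
$$\psi(u)+\psi(v)\le\psi(u+v)\qquad(u,v\ge0,\ u+v\le5W). \tag{5}$$
For large $n_0$ and $W\le w\le4W$, we have $\psi(w)+\psi(-w)\ge\Psi(h_0/6)+\Psi(-h_0/6)>0$, whereas $\psi(-w)-\psi(-w-2)=O(1/n_0)$. We can therefore fix $n_0$ so that $W\ge2$ and
$$2\eta:=\min_{W\le w\le4W}\big[\psi(w)+\psi(-w-2)\big]>0. \tag{6}$$
This inequality lets a pulse grow as it travels without triggering the arcs behind it.

The remaining analysis uses only these properties of $\psi$ and the following weakened form of the update rule:
$$\begin{aligned}\Delta_e(t)\ge\theta_e+\eta&\ \Longrightarrow\ e\text{ fires in round }t+1,\\ \Delta_e(t)\le\theta_e-\eta&\ \Longrightarrow\ e\text{ is silent in round }t+1.\end{aligned} \tag{7}$$

*Step 3: Wires and junctions.* Our graphs consist of vertices called *junctions*, joined by directed paths called *wires*. Each wire has its own interior vertices. The weights along a wire are
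$$W,\ W+1,\ \dots,\ 4W,$$
followed by any number of further arcs of weight $4W$, and then by one final arc. The final arc has weight $3W$ in an *ordinary* wire. It has weight $2W$ in a *blocking* wire, and is then called a *blocker*. A wire can have any length of at least $3W+2$.

Exactly one ordinary wire enters each junction. Junctions are of two kinds.

- A *fork* has no other entering wire and at most two leaving wires.
- A *gate* also has one entering blocking wire, and has at most one leaving wire.

Thus each vertex is entered by exactly one arc that is not a blocker. We call it the *parent* of the arcs leaving that vertex. The blocker entering a gate is called the blocker *of* the other arc entering that gate. The weight entering or leaving any vertex is at most $5W$, as Step 1 requires.

Let $\pi_e$ be the weight of the parent of $e$. Let $q_e=3W$ if $e$ is a blocker and $q_e=0$ otherwise. Set
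$$\theta_e=\psi(\pi_e)-\psi(q_e)-\eta. \tag{8}$$

In Step 4 each arc $e$ will receive a *phase* modulo an integer $\Lambda$, such that the parent of $e$ and the blocker of $e$, if any, have phase one less than $e$. A round is *separated* if no two arcs that fire in it have phases differing by one. The next lemma is proved in the Appendix.

**Lemma 4:** The thresholds (8) are at least $\eta$, and (7) implies the following.

1) An arc fires in round $t+1$ only if its parent fires in round $t$.
2) The second arc of a wire never fires in two successive rounds.
3) If round $t$ is separated, then an arc fires in round $t+1$ exactly when, in round $t$, its parent fires and its blocker, if any, is silent.

*Step 4: Circuits.* A *circuit* is a graph of junctions and wires with $\nu$ distinguished forks, called *terminals*, and an assignment of levels. A terminal has level $0$ as the start of a wire and level $K$ as the end of one. Every other junction has a level in $\{1,\dots,K-1\}$, and every wire goes to a strictly higher level.

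Interpret a fork as copying a bit. Interpret a gate as computing $u\wedge\neg v$ from its ordinary input $u$ and its blocking input $v$. The circuit then defines a map $\Gamma:\{0,1\}^\nu\to\{0,1\}^\nu$ from the bits leaving the terminals to the bits returning to them. Given a bit $\chi=1$, two gates compute
$$\mathrm{NOR}(u,v)=(\chi\wedge\neg u)\wedge\neg v, \tag{9}$$
so every Boolean function is available.

Put $\lambda=3W+3$ and $\Lambda=K\lambda$. Give a wire from level $j$ to level $j'$ the length $(j'-j)\lambda$ if it is ordinary, and one less if it is blocking. Give its $r$th arc the phase $j\lambda+r$ modulo $\Lambda$. These phases have the property required in Step 3. The arcs of phase 0 are exactly the $\nu$ arcs entering the terminals.

For each residue $\omega$, let *wave* $\omega$ in round $t$ be the set of firing arcs of phase $t-\omega$. By Lemma 4(1), an empty wave stays empty. So once no two consecutive waves are both nonempty, all later rounds are separated. From then on, by Lemma 4(3), a wave that spells $X\in\{0,1\}^\nu$ at phase 0 spells $\Gamma(X)$ after $\Lambda$ more rounds. In particular, a trajectory started with a single wave at phase 0 iterates $\Gamma$.

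For claim 2, use terminals $\chi_j,u_j,v_j$ for $j=1,\dots,m$. Start with all $\chi_j=1$, and implement the counter
$$\chi_j'=\chi_j,\qquad u_j'=u_j\oplus v_j,\qquad v_1'=\chi_1,\qquad v_{j+1}'=u_j\wedge v_j\quad(j<m).$$
Stage $j$ uses $\chi_j$ in (9) and needs a bounded number of junctions. Hence $K=O(1)$, and $N=n_0L$ is of order $m$. By induction on $j$, eventually $v_j=1$ exactly once every $2^{j-1}$ iterations, and $u_j$ has period $2^j$. The trajectory therefore has period at least $2^m$.

*Step 5: Hardness.* Fix a deterministic machine that decides a PSPACE-complete language in polynomial space. Given an input, let $X$ encode a configuration together with a binary counter whose range exceeds the running time. Let $X^0$ encode the initial configuration with counter zero.

Define $F(X)$ by incrementing the counter and advancing the configuration one step, leaving halted or malformed configurations unchanged. When the counter overflows, put $F(X)=X^0$. Let $H(X)=1$ if the configuration is accepting, and $H(X)=0$ otherwise. If the machine accepts, then every orbit of $F$ passes through $X^0$ and later meets $\{H=1\}$. If it rejects, the orbit of $X^0$ never meets $\{H=1\}$.

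Compute $F$ and $H$ by polynomially many NOR operations, with every output bit produced by one of them. Use terminals for $X$ and one further terminal for a *clock* bit $\chi$. Implement each NOR by (9) with a copy of $\chi$, and use one more gate to return $\chi\wedge\neg H$ to the clock terminal. Then
$$\Gamma(1,X)=\big(\neg H(X),\,F(X)\big).$$

Following parents from the arc that enters the clock terminal leads back to that arc in $\Lambda$ steps. Call this cycle the *clock loop*. Following parents from any arc leads to an arc entering a terminal within $\Lambda$ steps, and by (9) to the clock loop within $\Lambda$ more.

Now consider an arbitrary trajectory, from round 1 on. Call a wave *live* when it contains an arc of the clock loop. By Lemma 4(1), a wave that is not live never becomes live again, and is empty $2\Lambda$ rounds later. So from some round on, each wave is either always empty or always live. By Lemma 4(2), applied to a wire of the clock loop, two consecutive waves cannot both be always live. All late rounds are therefore separated, and any surviving wave follows an orbit of $F$ on which $H=0$ forever.

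If the machine accepts, there is no such orbit, so every trajectory reaches rest. If it rejects, the single wave $(1,X^0)$ circulates forever, and its trajectory reaches no equilibrium. This reduces the language both to STABILITY of rest and to CONVERGENCE from that wave.

It remains to check that the data are rational. The capacity $c$ is rational, and the thresholds (8) come from a finite set that does not depend on the input. Moving each threshold by less than $\eta$ makes the delays rational, keeps the thresholds positive, and preserves (7). The reduction therefore takes polynomial time. □

*Proof of Corollary 3:* A route update compares algebraic numbers of bounded degree, so it takes polynomial time. There are at most $L^N$ routings, so direct simulation solves both problems in polynomial space. Theorem 2 gives hardness when $\alpha\ne1$ and $ab>0$.

In the other cases, Theorem 1 decides CONVERGENCE with $O(LN^2)$ updates. It also shows that STABILITY fails exactly when some routing other than the given equilibrium recurs after two updates. Such a routing is a certificate of failure. □

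### C. Remark: Other Link Costs

Suppose that $ap_l$ in (1) is replaced by $f(p_l)$ and that $b>0$. Assume that $f$ is continuous with $f(0)=0$, and is twice continuously differentiable with $f'>0$ at positive prices. The proofs above then apply with $f\circ\phi$ in place of $a\phi$. Hence the period is at most two on all gateway networks exactly when $f$ is a multiple of $\phi^{-1}$ on the range of $\phi$. For $\alpha$-fair TCP this means routing on $p_l^{1/\alpha}$. In the $\alpha=2$ model of Reno, that is the square root of the loss probability.

## IV. Continuous Model

One might suspect that long oscillations are an effect of indivisible sources, or that they need many gateways. We show in this section that neither is needed.

As in [19, Sec. IV-C], let the sources form a continuum of finite total mass. Assume that delays are bounded and that $a,b>0$. Assume also that, among the sources that can use both $k$ and $l$, the distribution of $\tau_{ik}-\tau_{il}$ has no atoms. Now $n_l$ is the mass of sources on gateway $l$, and prices are given by (2). At any prices almost every source has a unique cheapest gateway. By dominated convergence, the update is a continuous map $T$ of the simplex of load vectors into itself.

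### A. Two Gateways or Logarithmic Utility

**Theorem 5:** Suppose that $L=2$ or $U$ is logarithmic. Then every limit point $n$ of every trajectory satisfies $T^2n=n$.

*Proof:* If $L=2$, the next value of $n_1$ is a nonincreasing function of the current one. The even and odd subsequences of a trajectory are therefore monotone, and they converge to fixed points of $T^2$.

Let $U$ be logarithmic, and let $S(n)$ be the integral of $b\tau_{il}$ over the choices made in response to $n$. The function
$$E(n)=\sum_l\kappa_l(Tn)_l(T^2n)_l+S(n)+S(Tn)$$
is continuous. The calculation (3), with an integral over the sources, gives $E(Tn)\le E(n)$, with equality only if $T^3n=Tn$. On the set of limit points of a trajectory, $E$ is constant, and $T$ maps this set onto itself. Hence $T^2$ is the identity there. □

### B. Three Gateways

**Theorem 6:** Suppose that $U$ is not logarithmic, and let $F:[0,1]\to[0,1]$ be any Lipschitz map. There are a continuum of sources on three gateways of unit capacity and an injective affine map $\iota$ from $[0,1]$ to load vectors such that
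$$T^3\circ\iota=\iota\circ F .$$
The network also has a utility-maximizing equilibrium that is reached in one round from all nearby load vectors.

*Proof:* Take $z,s,\Psi,h_0$ as in (4), and read indices modulo 3. Sources of class $j$ can use gateways $j$ and $j+1$. Their home is $j$ if $s=1$ and $j+1$ if $s=-1$. A source with threshold $\theta$ has extra delay $a\theta/b$ on its other path.

Let $G_j(\theta)$ be the mass of class $j$ with threshold below $\theta$. We are free to choose any continuous nondecreasing $G_j$ that vanishes on $(-\infty,0]$ and is eventually constant at a value below $z$. Add single-path sources so that each gateway has load $z$ when everyone is at home.

Let $y_j$ be the mass of class $j$ that is away from home, and put $d_j=y_{j-1}-y_j$. As in Step 1, $n_j=z+sd_j$ and
$$y_j(t+1)=G_j(\Delta_j(t)),\qquad \Delta_j=\Psi(d_j)-\Psi(d_{j+1}).$$

Let $P=\Psi(h_0)$ and $D=-\Psi(-h_0)$, so that $0<D<P$. Let $M>0$ be a Lipschitz constant of $F$. For small $\epsilon>0$ and $\xi\in[0,1]$, define
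$$h(\xi)=h_0+\epsilon\xi,\qquad g(\xi)=\Psi^{-1}(\epsilon M\xi),\qquad u(\xi)=\Psi^{-1}\big(P+\epsilon M\xi+\epsilon F(\xi)\big).$$
These functions are continuous and nondecreasing. As $\epsilon\to0$ they tend uniformly to $h_0$, $0$ and $h_0$, respectively. Consider three families of states and their drives:

| State $y$ | $\Delta_1$ | $\Delta_2$ | $\Delta_3$ |
|---|---|---|---|
| $A(\xi)=(h,0,0)$ | negative | $\Psi(h)$ | $-\Psi(-h)$ |
| $B(\xi)=(0,u+g,g)$ | $\Psi(g)-\Psi(-u-g)$ | negative | $P+\epsilon F(\xi)$ |
| $C(\xi)=(0,0,h)$ | $\Psi(h)$ | $-\Psi(-h)$ | negative |

The entries $-\Psi(-h)$ and $\Psi(g)-\Psi(-u-g)$ tend to $D$. Choose $\epsilon$ so small that they lie below $\bar\theta=(P+D)/2$, that $g<h_0$, and that $h$ and $u+g$ lie below $2h_0<z$.

Let $G_1=G_2=0$ on $(-\infty,\bar\theta]$, and let $G_3=0$ on $(-\infty,D]$. For $\xi\in[0,1]$ prescribe
$$\begin{aligned}G_1\big(\Psi(h(\xi))\big)&=h(\xi),& G_2\big(\Psi(h(\xi))\big)&=u(\xi)+g(\xi),\\ G_3\big(-\Psi(-h(\xi))\big)&=g(\xi),& G_3(P+\epsilon\xi)&=h(\xi).\end{aligned}$$
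Since $\Psi(h)\ge P$ and $g(0)=0$, these prescriptions are consistent and nondecreasing. Extend them linearly across the gaps and by constants to the right.

The table now gives
$$A(\xi)\ \mapsto\ B(\xi)\ \mapsto\ C(F(\xi))\ \mapsto\ A(F(\xi)).$$
Take $\iota(\xi)$ to be the load vector of $A(\xi)$. Finally, all $G_j$ vanish near 0, so every load vector near $(z,z,z)$ is mapped to $(z,z,z)$. There the total capacity is shared equally, which maximizes utility. □

For example, if $F$ is the tent map, then $T$ has orbits of period $3m$ for every $m\ge1$, and its topological entropy is at least $\frac13\log2$. This chaos coexists with a locally stable optimal equilibrium, so linearization at the equilibrium cannot detect it.

## V. Two Bottlenecks per Path

We return to finitely many sources. On gateway networks, long oscillations needed a nonlinear price and a static cost. A second bottleneck can supply both.

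**Theorem 7:** Let $U$ be any utility as in Section II-B, logarithmic or not, and let $a>0$ and $b\ge0$. Consider networks, with several destinations allowed, in which each source has at most two paths and each path has at most two links that can be saturated. These networks admit trajectories of period $2^{\Omega(N)}$, and CONVERGENCE and STABILITY are PSPACE-hard on them.

*Proof:* The function $\psi(d)=\max\{d,2d\}$ has all the properties listed in Step 2, with $W=3$ and $\eta=1/2$. It suffices to realize (7) on the graphs of Step 3 with a bounded number of sources per arc. In these graphs the weight entering or leaving a vertex is at most 15.

Let $n_0$ be large and put $\epsilon=-U''(1)/(2n_0)$. Build the network as follows.

- Each vertex is a gateway of capacity $2n_0$. It carries $n_0$ *capped* single-path sources, each behind an access link of capacity 1.
- Each arc $e=(k,l)$ is a bundle of $w_e$ sources with home $l$. Its two paths have equal delay.
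- Uncapped single-path sources are added so that each gateway carries $n_0$ uncapped sources at rest.
- The bundle of $e$ reaches $k$ over a *toll link*, which it shares with $Q$ sources whose only path is that link. The toll link has capacity $Q\rho_e$, where $U'(\rho_e)=\epsilon\theta_e$.

The number $\rho_e$ exists for large $n_0$, because $U'$ decreases continuously to zero. All other links have too much capacity to be saturated.

Consider a gateway $k$, and let $x$ be the rate of its uncapped sources that cross no toll link. The gateway is saturated and has price $U'(x)$. Its capped sources send $\min\{1,x\}$, and its at most 15 tolled sources each send at most $x$. Hence
$$n_0\min\{1,x\}+(n_0-d_k)x-\delta=2n_0,\qquad0\le\delta\le15x, \tag{10}$$
where $\delta$ is the total shortfall of the tolled sources below $x$. It follows that $x=1+O(1/n_0)$, whatever the prices of the toll links.

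A bundle therefore takes only a bounded amount of the capacity of its toll link. Choosing $Q$ large after $n_0$, we make the price of that link $\epsilon\theta_e+O(n_0^{-2})$ under every routing. This remains true if $\rho_e$ is replaced by a sufficiently close rational.

The marginal utility of a tolled source now exceeds $U'(x)$ by $O(1/n_0)$, so $\delta=O(1/n_0)$. Substituting $x=1+\xi/(2n_0)$ in (10) gives
$$\min\{\xi,\xi/2\}=d_k+O(1/n_0),$$
that is, $\xi=\psi(d_k)+O(1/n_0)$. Thus
$$p_k=U'(1)-\epsilon\psi(d_k)+O(n_0^{-2}).$$
The home path of $e$ consequently costs $a\epsilon\big(\Delta_e-\theta_e+O(1/n_0)\big)$ more than its other path.

The error terms do not depend on the graph or the routing. So one choice of $n_0$ and $Q$ gives (7) for all our graphs. Rest is an equilibrium by Lemma 4(1), and Steps 4 and 5 complete the proof. □

## VI. Conclusion

On gateway networks, route oscillation is confined to period two in exactly three cases: proportionally fair TCP, pure dynamic routing, and pure static routing. In these cases convergence is equivalent to the absence of two-cycles. For every other combination of a utility in our class and a link cost (1), TCP/IP can run any polynomial-space computation. Unless NP = PSPACE, neither global stability nor its failure then has polynomial-size, efficiently checkable certificates on all networks. This limits the form that an exact answer to the stability question of [19] can take, although useful sufficient conditions remain possible.

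Our results inherit the idealizations of that model: routes are updated simultaneously, TCP converges between updates, and utilities do not depend on delay. The networks with long oscillations are constructed for the purpose, and we make no claim about how often such behavior arises in practice. Three questions remain. First, what happens under asynchronous route updates? Second, is STABILITY coNP-hard on gateway networks with logarithmic utility? Third, can pure dynamic routing have long periods on a general topology with a single destination? The proof of Theorem 7 relies on cross traffic and does not cover that case.

## Appendix

### Proof of Lemma 4

Fix $e=(k,l)$. Let $\mu_e$ be the weight of the blocker entering $k$, or zero if there is none. Let $o_e$ be the total weight leaving $l$, and put $r_e=\pi_e-\mu_e-q_e$. The construction gives the following values.

| Position of $e$ in its wire | $r_e$ | $o_e$ |
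|---|---|---|
| first | $W$ or $3W$ | $W+1$ |
| neither first nor final | $\pi_e$ | at most $\pi_e+2$ |
| final, ordinary wire | $4W$ | at most $2W$ |
| final, blocking wire | $W$ | at most $W$ |

In every case $W\le r_e\le4W$ and $o_e\le r_e+2$. By (6) and then (5),
$$\begin{aligned}0\le\psi(\mu_e)-\psi(-o_e)&\le\psi(\mu_e)+\psi(r_e)-2\eta\\&\le\psi(\pi_e)-\psi(q_e)-2\eta=\theta_e-\eta.\end{aligned} \tag{11}$$
In particular $\theta_e\ge\eta$. Since $d_l\ge-o_e$ always holds, (11) and (7) show that $e$ is silent in the next round whenever $d_k\le\mu_e$.

If the parent of $e$ is silent, then $d_k\le\mu_e$. This proves claim 1. If $e$ is the second arc of a wire and fires, then $d_k\le W-(W+1)<0=\mu_e$. This proves claim 2.

For claim 3, suppose that the round is separated and that the parent of $e$ fires. The arcs leaving $k$, including $e$, have phase one more than the parent. A blocker entering $k$ has phase one less than the parent. All these arcs are therefore silent, and $d_k=\pi_e$. There are three cases.

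- If $e$ is a blocker, then $d_l\le3W=q_e$. Hence $\Delta_e\ge\theta_e+\eta$, and $e$ fires next.
- If $e$ is not a blocker and no blocker of $e$ fires, then $d_l\le0=q_e$. Again $e$ fires next.
- If a blocker of $e$ fires, then $d_l\ge2W-W=W$. By (6), $\psi(W)\ge2\eta$. Hence $\Delta_e\le\psi(\pi_e)-2\eta=\theta_e-\eta$, and $e$ is silent next.

Together with claim 1, this proves claim 3. □
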